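# On the Limits of Debiased Changes-in-Changes: Sharp Black-Box Rates and the Failure of Double Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased changes-in-changes (CiC) estimator of Sun and Tchetgen Tchetgen (2025) uses two nuisance functions, a monotone bridge $\gamma$ and treatment odds $\nu$. We determine how far it can be improved when outcomes are bounded, their densities are bounded above and below, and no smoothness in the continuous covariates is assumed.

First, suppose the odds have a bounded derivative in the outcome, and regular estimates of the nuisances have $L^2$ errors at most $\varepsilon_\gamma$ and $\varepsilon_\nu$. Suppose also that the estimated odds have nonzero slope on an interval containing the threshold or quantile of interest. The minimax risk is then of order $n^{-1/2}+\min\{\varepsilon_\nu,\varepsilon_\gamma\varepsilon_\nu+\varepsilon_\gamma^2\}$ for the average effect on the treated. For distributional and quantile effects it is of order $n^{-1/2}+\min\{\varepsilon_\nu,(\varepsilon_\gamma\varepsilon_\nu)^{2/3}\}$. With equal errors, quantile effects therefore need the nuisance rate $n^{-3/8}$ rather than $n^{-1/4}$.

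Second, we characterize the conditional models that can be paired with the bridge for uniformly doubly robust estimation of the counterfactual distribution. Such a model must exclude confounding wherever it leaves the bridge undetermined. For the average effect under confounding, no variation independent reparametrization of $(\gamma,\nu)$ that keeps $\gamma$ removes the squared bridge error.

## 1 Introduction

Can an analyst who uses changes-in-changes afford to get one nuisance function wrong? For difference-in-differences with covariates the answer is yes, since a correct outcome regression or a correct propensity score is enough (Sant'Anna and Zhao, 2020). The CiC model of Athey and Imbens (2006) replaces parallel trends by an assumption that does not depend on the scale of the outcome. It is natural to ask what this costs in robustness.

Sun and Tchetgen Tchetgen (2025), hereafter ST, derived the efficient influence function for CiC with covariates. It involves the conditional quantile-quantile map $\gamma$ of the controls, called the bridge, and the odds $\nu$ of treatment given the transported baseline outcome. Their estimator of the average treatment effect on the treated (ATT) has bias at most of order $\varepsilon_\gamma\varepsilon_\nu+\varepsilon_\gamma^2$. They accordingly require $L^2$ errors of order $o(n^{-1/4})$, and they indicate that similar guarantees carry over to quantile effects.

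Our first contribution is the exact order of the minimax risk given such error bounds. We work with bounded outcomes, densities bounded above and below, odds with a bounded derivative, and regular nuisance estimates that exhibit confounding (Assumption 1). For the ATT, the bound of ST can be improved only when $\varepsilon_\nu\ll\varepsilon_\gamma^2$. For the counterfactual distribution on the treated (CDT) and the quantile treatment effect on the treated (QTT), errors of order $n^{-1/4}$ permit only the rate $n^{-1/3}$. When $\varepsilon_\gamma^2\ll\varepsilon_\nu\ll\varepsilon_\gamma$, the optimal rate for these two estimands is attained by a new estimator that combines debiasing with weighting.

Our second contribution concerns double robustness. In the setting above, knowing either nuisance exactly permits root-$n$ estimation. Yet no estimator is uniformly consistent if one knows only that at least one of the two is correct. This might be an accident of parametrization, as it is for the conditional odds ratio. We show that it is not, in two senses:

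- For the CDT, we describe all conditional models that can serve as the second model. If such a model contains a law that is confounded on every interval of outcomes, then it already specifies the bridge.
- For the ATT, the squared error survives every variation independent reparametrization of confounded odds in terms of $(\gamma,\nu)$. The reason is that changes of location and of scale do not commute.

### 1.1 Related Literature

Estimation of CiC has been studied by Athey and Imbens (2006), Melly and Santangelo (2015), ST, and Chhor et al. (2026). We are not aware of published black-box lower bounds for it. Three other lines of work are close to ours.

- *Structure-agnostic lower bounds.* We use the framework of Balakrishnan, Kennedy and Wasserman (2023). The closest result is that of Jin and Syrgkanis (2025). For linear functionals of generalized regressions they find two regimes, a product of errors and a product plus a square, and first-order debiasing is optimal in both. The rates below belong to neither regime, and first-order debiasing does not always attain them. Bonvini et al. (2024) and Gu et al. (2026) improve on debiasing by using more information than error bounds.
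- *Existence of doubly robust estimating functions.* Robins and Rotnitzky (2001) showed that none exists for the conditional odds ratio in its usual parametrization. A different parametrization admits one (Chen, 2007; Tchetgen Tchetgen, Robins and Rotnitzky, 2010). Rotnitzky, Smucler and Robins (2021), Ying (2024), and Escanciano and Gazzei (2026) give general conditions for a given choice of nuisances. Our results are specific to CiC, but they cover all estimators and allow the second nuisance to vary.
- *Conditional quantile-quantile maps.* Givens et al. (2026) give a doubly robust estimator of such a map between treatment arms. There the map is the target. Here it is applied to a third distribution.

Our lower bounds use the device of Robins and Ritov (1997), who hide a binary variable inside a continuous covariate. Theorem 3 is similar in spirit to Roth and Sant'Anna's (2023) description of when parallel trends holds on every scale.

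## 2 Setting and Notation

The data are $n$ independent copies of $W=(Y_0,Y_1,A,L)$, with outcomes $Y_0,Y_1\in[0,1]$ and treatment $A\in\{0,1\}$. The covariate $L\in\mathbb R^p$ has a fixed atomless law, which may be taken as known.

Let $\mathcal M_K$ be the set of laws under which $(A,Y_0,Y_1)$ has a conditional density given $L$ with values in $[1/K,K]$. Write $\pi=\Pr(A=1)$ and
$$
F_t(y,l)=\Pr(A=0,Y_t\le y\mid L=l),\qquad G(y,l)=\Pr(A=1,Y_0\le y\mid L=l).
$$
Their derivatives in $y$ are $f_0,f_1,g$. Inverses and compositions act on the outcome argument, and we often suppress $l$. The bridge, the odds, and the counterfactual subdistribution function are
$$
\gamma=F_1^{-1}\circ F_0,\qquad \nu\circ\gamma=g/f_0,\qquad H(x)=G(\gamma^{-1}(x))=\int_0^x\nu\,dF_1. \tag{1}
$$
With $F^{\rm tr}$ the distribution function of $Y_1$ given $A=1$, the CDT, ATT and QTT are
$$
\vartheta(y)=\frac{\mathbb E H(y,L)}{\pi},\qquad \theta=\int_0^1(\vartheta-F^{\rm tr})\,dy,\qquad \vartheta^{\rm QTT}_\tau=(F^{\rm tr})^{-1}(\tau)-\vartheta^{-1}(\tau). \tag{2}
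$$
On $\mathcal M_K$, the slopes of $\vartheta$ and $F^{\rm tr}$ are bounded above and away from zero in terms of $K$.

ST identify these quantities under their Assumptions 1–3. Besides consistency and no anticipation, those assumptions ask for a latent $U$ such that, given $(L,U)$:

- the treatment probability is bounded away from 0 and 1;
- each untreated outcome is continuous and independent of $A$;
- $\gamma(Y_0,L)$ has the law of the untreated outcome $Y_1^{a=0}$.

The next result places all our lower bounds inside that causal model. Proofs are in the Supplementary Material.

**Proposition 1.** *Every law in $\mathcal M_K$ is the observed law of a model satisfying Assumptions 1–3 of ST with a binary $U$.*

Let $\mathcal L_K\subset\mathcal M_K$ consist of the laws whose odds are continuously differentiable in $x$ with $|\partial_x\nu|\le K$, as in Assumption 4(a) of ST. A *candidate bridge* $\hat\gamma$ is a measurable function that is an increasing bijection of $[0,1]$ for each $l$. Put
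$$
\mathcal G(\hat\gamma)=\{P\in\mathcal M_K:\gamma=\hat\gamma\}.
$$

We use the norm $\|h\|^2=\mathbb E\int_0^1h(x,L)^2dx$, which on $\mathcal M_K$ is equivalent to the norms of ST. The minimax risk of an estimand $\psi$ over a class $\mathcal P$ is
$$
R_n(\psi;\mathcal P)=\inf_T\sup_{P\in\mathcal P}\mathbb E_P|T(W_1,\dots,W_n)-\psi(P)|.
$$

We also need laws with prescribed nuisances. Given $\gamma$, $\nu$ and a probability density $\mu(\cdot,l)$ on $[0,1]$, put $m=\int\nu\mu$. The law $P[\gamma,\nu,\mu]$ is defined conditionally on $L$ as follows.

- The treatment probability is $m/(1+m)$.
- Among controls, $\gamma(Y_0)$ and $Y_1$ are independent with density $\mu$.
- Among the treated, $\gamma(Y_0)$ has density $\nu\mu/m$, and $Y_1$ is uniform and independent of $Y_0$.

This law has bridge $\gamma$ and odds $\nu$. It lies in $\mathcal M_K$ for large $K$ if $\nu$, $\mu$ and the slopes of $\gamma$ are bounded above and away from zero.

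## 3 Minimax Rates

Let $\hat\gamma$ and $\hat\nu$ be fixed pilot estimates, for instance estimates trained on another fold.

**Assumption 1 (Pilots).** *There are $B\ge1$, a nonempty open interval $I\subset(0,1)$ and a sign $\sigma\in\{-1,1\}$ such that, for every $l$:*

*(a) $\hat\gamma$ is a candidate bridge with difference quotients in $[1/B,B]$.*

*(b) $\hat\nu$ takes values in $[1/B,B]$ and has two continuous derivatives in $x$, both bounded by $B$.*

*(c) (Confounding) $\sigma\,\partial_x\hat\nu\ge1/B$ on $I$.*

Odds that are constant in $x$ mean that $A$ and $Y_0$ are independent given $L$. Part (c) thus asks for some selection on the outcome, which is the case CiC is designed for. It is used only in the lower bounds. For example, $\hat\gamma(y)=y$ and $\hat\nu(x)=1+x$ satisfy the assumption with $I=(0,1)$.

The laws compatible with given error bounds form the class
$$
\mathcal N=\mathcal N(\varepsilon_\gamma,\varepsilon_\nu)=\{P\in\mathcal L_K:\ \|\gamma-\hat\gamma\|\le\varepsilon_\gamma,\ \|\nu-\hat\nu\|\le\varepsilon_\nu\}.
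$$

### 3.1 Three Estimators

Let $\mathbb P_n$ denote the sample average and put $X=\hat\gamma(Y_0,L)$. For $0<w\le1$, put $J_w(y)=[y-w,y+w]\cap[0,1]$. We use three estimators of $\pi\vartheta(y)$:
$$
\begin{aligned}
\text{debiased:}\quad& D_n(y)=\mathbb P_n\big[A\mathbb 1\{X\le y\}+(1-A)\hat\nu(y,L)(\mathbb 1\{Y_1\le y\}-\mathbb 1\{X\le y\})\big],\\
\text{weighting:}\quad& V_n(y)=\mathbb P_n\big[(1-A)\hat\nu(Y_1,L)\mathbb 1\{Y_1\le y\}\big],\\
\text{hybrid:}\quad& M_{n,w}(y)=V_n(y)+\frac1{|J_w(y)|}\int_{J_w(y)}(D_n-V_n)(x)\,dx .
\end{aligned}
$$
Dividing by $\hat\pi=\max(\mathbb P_nA,1/K)$ gives an estimator $\hat\vartheta$. We estimate $F^{\rm tr}(y)$ by $\mathbb P_n[A\mathbb 1\{Y_1\le y\}]/\hat\pi$ and substitute in (2). An estimated quantile is the infimum of the points where the estimated function is at least $\tau$, or 1 if there are none.

Apart from the truncation of $\hat\pi$, the statistic $D_n$ yields the influence-function estimators of ST. In particular its ATT estimator is
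$$
\hat\pi^{-1}\,\mathbb P_n\Big[A(Y_1-X)+(1-A)\int_{Y_1}^X\hat\nu(x,L)\,dx\Big].
$$
The weighting estimator comes from the last expression in (1) and does not use the bridge.

**Lemma 1 (Bias Structure).** *Let $b_D$ and $b_V$ be the biases of $D_n$ and $V_n$. Under Assumption 1(a)–(b), there is $C=C(B,K)$ such that, for $P\in\mathcal N$:*

*(a) $\int_0^1|b_D|\le C(\varepsilon_\gamma\varepsilon_\nu+\varepsilon_\gamma^2)$.*

*(b) $\sup|b_D|\le C\{(\varepsilon_\gamma\varepsilon_\nu)^{2/3}+\varepsilon_\gamma^{4/3}\}$.*

*(c) $b_V(0)=0$ and $|b_V(y)-b_V(x)|\le C\varepsilon_\nu|y-x|^{1/2}$.*

*For $P\in\mathcal G(\hat\gamma)$, $b_D=0$.*

The bias of $D_n$ is small on average but may have narrow peaks, while the bias of $V_n$ varies slowly. The hybrid estimator therefore takes its local average from $D_n$ and its local variation from $V_n$.

### 3.2 Sharp Rates

Let $\vartheta^\circ$ be the CDT of the reference law $P^\circ=P[\hat\gamma,\hat\nu,1]$. Fix $y\in I$ and $\tau\in\vartheta^\circ(I)$. When $I=(0,1)$, every interior threshold and quantile level is allowed. The constants in $\asymp$ depend only on $B,K,I,y$ and $\tau$, and on the reference quantile $(\vartheta^\circ)^{-1}(\tau)$.

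**Theorem 1 (Minimax Rates).** *Let Assumption 1 hold and let $K$ be sufficiently large in terms of $B$. For all $n\ge1$ and $\varepsilon_\gamma,\varepsilon_\nu\in[0,1]$,*
$$
\begin{aligned}
R_n(\theta;\mathcal N)&\asymp n^{-1/2}+\min\{\varepsilon_\nu,\ \varepsilon_\gamma\varepsilon_\nu+\varepsilon_\gamma^2\},\\
R_n(\vartheta(y);\mathcal N)\asymp R_n(\vartheta^{\rm QTT}_\tau;\mathcal N)&\asymp n^{-1/2}+\min\{\varepsilon_\nu,\ (\varepsilon_\gamma\varepsilon_\nu)^{2/3}\}.
\end{aligned}
$$

The table gives the term added to $n^{-1/2}$ and an estimator that attains it.

| Regime | ATT | CDT and QTT |
|---|---|---|
| $\varepsilon_\gamma\le\varepsilon_\nu$ | $\varepsilon_\gamma\varepsilon_\nu$ (debiased) | $(\varepsilon_\gamma\varepsilon_\nu)^{2/3}$ (debiased) |
| $\varepsilon_\gamma^2<\varepsilon_\nu<\varepsilon_\gamma$ | $\varepsilon_\gamma^2$ (debiased) | $(\varepsilon_\gamma\varepsilon_\nu)^{2/3}$ (hybrid, $w=(\varepsilon_\gamma^2/\varepsilon_\nu)^{2/3}$) |
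| $\varepsilon_\nu\le\varepsilon_\gamma^2$ | $\varepsilon_\nu$ (weighting) | $\varepsilon_\nu$ (weighting) |

**Corollary 1.** *In the setting of Theorem 1, let $\varepsilon_\gamma=\varepsilon_\nu=\varepsilon_n$. The minimax risk is $O(n^{-1/2})$ if and only if $\varepsilon_n=O(n^{-1/4})$ for the ATT, and if and only if $\varepsilon_n=O(n^{-3/8})$ for the CDT and QTT.*

**Remark 1.** The $L^2$ condition in Assumption 4 of ST is therefore not enough for quantile effects, whichever estimator is used. A stronger norm restores the usual threshold. By (S1) below, $\sup|b_D|\le C\|\hat\gamma-\gamma\|_\infty(\|\hat\gamma-\gamma\|_\infty+\|\hat\nu-\nu\|_\infty)$.

The gains over debiasing in Theorem 1 use the knowledge that $\hat\nu$ is the better pilot. They disappear if the estimator must also work whenever the bridge is correct.

**Theorem 2 (Optimality of Debiasing).** *In the setting of Theorem 1, let $\mathcal U=\mathcal N\cup\mathcal G(\hat\gamma)$. Then*
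$$
\begin{aligned}
R_n(\theta;\mathcal U)&\asymp n^{-1/2}+\varepsilon_\gamma\varepsilon_\nu+\varepsilon_\gamma^2,\\
R_n(\vartheta(y);\mathcal U)\asymp R_n(\vartheta^{\rm QTT}_\tau;\mathcal U)&\asymp n^{-1/2}+(\varepsilon_\gamma\varepsilon_\nu)^{2/3}+\varepsilon_\gamma^{4/3},
\end{aligned}
$$
*and the debiased estimators attain these rates. The same holds with $\mathcal N(0,1)$ in place of $\mathcal G(\hat\gamma)$.*

Take $\varepsilon_\gamma=1$ and $\varepsilon_\nu=0$. The risk is of order $n^{-1/2}$ on $\mathcal N(0,1)$, where the bridge is correct, and on $\mathcal N(1,0)$, where the odds are correct. On their union it does not tend to zero.

**Example 1.** Let $\varepsilon_\gamma=n^{-0.3}$ and $\varepsilon_\nu=n^{-0.45}$. The hybrid estimator of the QTT has risk $O(n^{-1/2})$ on $\mathcal N$. The debiased estimator has risk $O(n^{-1/2})$ on $\mathcal G(\hat\gamma)$, so by Theorem 2 its worst-case risk on $\mathcal N$ is of order $n^{-0.4}$.

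## 4 Double Robustness

### 4.1 Arbitrary Second Models

We now keep the bridge as the first nuisance and ask what could replace the odds.

A *splice* of $P_+$ and $P_-$ is a law whose conditional distribution given $L=l$ is that of $P_+$ for $l$ in some measurable set, and that of $P_-$ elsewhere. A *conditional model* is a nonempty subset of $\mathcal M_K$ that is closed under splicing.

Specifying any feature of the conditional law given $L$ produces a conditional model. Possible features include $\nu$, the propensity score, the odds given the baseline rank, and the entire law of $(A,Y_0)$ given $L$.

**Theorem 3 (Characterization).** *For a conditional model $\mathcal B\subset\mathcal M_K$, the following are equivalent.*

*(a) For every candidate bridge $\hat\gamma$ and every $y\in(0,1)$, $R_n(\vartheta(y);\mathcal G(\hat\gamma)\cup\mathcal B)\to0$.*

*(b) Each of these risks is $O(n^{-1/2})$.*

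*(c) For all $P_+,P_-\in\mathcal B$ and almost every $l$, the following holds. On each connected component of $\{x:\gamma_+^{-1}(x,l)\ne\gamma_-^{-1}(x,l)\}$, the odds $\nu_+(\cdot,l)$ and $\nu_-(\cdot,l)$ are almost everywhere equal to one and the same constant.*

**Corollary 2.** *Suppose $\mathcal B$ satisfies (a). Suppose it contains a law whose odds, for almost every $l$, are not essentially constant on any interval. Then all laws in $\mathcal B$ have the same bridge.*

Such a second model is only a second guess at the bridge. At the other extreme, (c) holds if $\mathcal B$ specifies the propensity score and asserts that $A$ and $Y_0$ are independent given $L$. Theorem 3 says that every admissible second model is pieced together from these two cases.

**Remark 2.** Condition (c) remains necessary if the estimands in (a) are replaced by the QTT at all levels. It is also necessary if they are replaced by the ATT of $\rho(Y_1)$ for all continuous increasing $\rho:[0,1]\to[0,1]$.

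### 4.2 Reparametrizing the Odds

For the ATT on a single scale we prove a quantitative statement. A *reparametrization* replaces the odds by
$$
\xi_P(l)=\xi\big(\gamma(\cdot,l),\nu(\cdot,l),l\big)
$$
for an arbitrary map $\xi$. Examples are the odds given $Y_0$ and the odds given the midpoint $\{Y_0+\gamma(Y_0)\}/2$.

We need variation independence only over a two-parameter family of bridges. Let $\beta$ be the standard Cauchy distribution function. For an increasing affine map $\alpha$ of the real line, put $\gamma_\alpha=\beta\circ\alpha\circ\beta^{-1}$, extended by fixing 0 and 1. These are bridges of the transformation model in Example 1 of ST, with Cauchy links.

**Assumption 2 (Variation Independence and Confounding).** *For the pilot value $\hat\xi(l)$ there are $B\ge1$ and a neighborhood $\mathcal A$ of the identity among increasing affine maps such that:*

*(a) For each $\alpha\in\mathcal A$ there is a measurable $\nu_\alpha$ with $\xi(\gamma_\alpha,\nu_\alpha(\cdot,l),l)=\hat\xi(l)$ for all $l$. It takes values in $[1/B,B]$ and is continuously differentiable in $x$, with $|\partial_x\nu_\alpha|\le B$.*

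*(b) $\nu_{\rm id}(\cdot,L)$ is nonconstant with positive probability.*

No continuity of $\alpha\mapsto\nu_\alpha$ is required.

**Theorem 4 (The Squared Error Cannot Be Removed).** *Under Assumption 2 there are $K$ and $c>0$ with the following property. For every $\varepsilon\in(0,1]$ there is a pilot $\hat\gamma=\gamma_\alpha$ with $\alpha\in\mathcal A$ such that, for all $n$,*
$$
R_n\Big(\theta;\ \mathcal G(\hat\gamma)\cup\{P\in\mathcal L_K:\xi_P=\hat\xi,\ \|\gamma-\hat\gamma\|_\infty\le\varepsilon\}\Big)\ge c\,\varepsilon^2 .
$$

Any product of the two nuisance errors vanishes on this class. Hence no risk bound of the form $O(n^{-1/2})+(\text{product of errors})+o(\|\gamma-\hat\gamma\|_\infty^2)$ can hold uniformly over pilots.

The proof shows that, to avoid the square, the odds would have to be carried along by half of each small change in the bridge. Now follow a closed loop of location and scale changes. The bridge returns to its starting point, but the half-changes compose to a nonzero shift, under which only constant odds are invariant. Transport by half-steps on a group is the classical connection of Cartan and Schouten (1926). The proof does not rely on their theory.

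## 5 Discussion

Under Assumption 1, the estimators of ST are rate optimal among those that must work whenever the bridge is correct. They can be improved when the odds are known to be the more accurate nuisance. Quantile effects need either faster $L^2$ rates than average effects or control in a stronger norm.

These are worst-case statements for bounded outcomes and densities, with no smoothness in the covariates. They do not exclude faster rates under such smoothness, or consistency at each fixed law.

One case remains open. Theorem 3 covers all conditional models but concerns the whole counterfactual distribution. Theorem 4 concerns the ATT but covers only second nuisances that are functions of $(\gamma,\nu)$. We have not classified all second models for the ATT on a single fixed scale.

# Supplementary Material

## S1 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the error bounds.

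### S1.1 Proposition 1

*Proof.* Work conditionally on $L$ and put $Z=\gamma(Y_0)$. Let $r_0$ be the density of $(Z,Y_1)$ among controls. Let $r_1$ be the density of two independent copies of $Z$ among the treated. Each $r_a$ has two equal margins, and $r_0/r_1$ is bounded above and away from zero in terms of $K$.

For small $\kappa=\kappa(K)>0$, the function $s_a=(1+\kappa)r_a-\kappa r_{1-a}$ is therefore a positive density with equal margins. With $\rho=\kappa/(1+2\kappa)$,
$$
r_a=(1-\rho)s_a+\rho s_{1-a}.
$$

Draw $(L,A)$ from its given law. Set $U=A$ with probability $1-\rho$ and $U=1-A$ otherwise. Draw $(Z,Y_1^{a=0})$ from $s_U$, and let both potential baseline outcomes equal $\gamma^{-1}(Z)$. Finally, draw $Y_1^{a=1}$ from the given law of $Y_1$ conditional on $(A=1,Y_0,L)$.

By the display, the observed law is the required one. Given $(L,U)$, the untreated outcomes have a density and are independent of $A$. The equal margins of $s_U$ give the bridge condition. Positivity holds because $\rho\in(0,1/2)$ and $\Pr(A=a\mid L)\ge1/K$. ∎

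### S1.2 Lemma 1

*Proof.* Put $Z=\gamma(Y_0,L)$ and $\Delta\nu=\hat\nu-\nu$. Among controls, $Z$ and $Y_1$ have the same law given $L$. The odds of treatment given $(Y_0,L)$ are $\nu(Z,L)$. Hence
$$
b_D(y)=\mathbb E\big[(1-A)(\mathbb 1\{X\le y\}-\mathbb 1\{Z\le y\})\{\nu(Z,L)-\hat\nu(y,L)\}\big]. \tag{S1}
$$
This vanishes if $\gamma=\hat\gamma$.

Let $E_y$ be the event that $A=0$ and the two indicators differ. On $E_y$ we have $|Z-y|\le|X-Z|$, so
$$
|b_D(y)|\le\mathbb E\big[\mathbb 1_{E_y}\{|\Delta\nu(Z,L)|+B|X-Z|\}\big]. \tag{S2}
$$

(a) We have $\int_0^1\mathbb 1_{E_y}dy=(1-A)|X-Z|$. Integrate (S2), then apply Cauchy–Schwarz and $f_0,f_1\le K$.

(b) Let $e_\gamma(l)$ and $e_\nu(l)$ be the $L^2[0,1]$ errors of the pilots at $l$. For $t>0$,
$$
\Pr(E_y\mid L)\le\Pr(A=0,|Z-y|\le t\mid L)+\Pr(A=0,|X-Z|>t\mid L)\le2Kt+Ke_\gamma^2/t^2 .
$$
Optimizing in $t$ gives $\Pr(E_y\mid L)\le3Ke_\gamma^{2/3}$.

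The function $\Delta\nu(\cdot,l)$ is uniformly bounded and Lipschitz. If its supremum norm is $s$, its absolute value is at least $s/2$ on an interval of length $cs$. Thus $s\le Ce_\nu^{2/3}$.

Using conditional Cauchy–Schwarz for the second term of (S2), we obtain
$$
|b_D(y)|\le C\,\mathbb E\big[(e_\gamma e_\nu)^{2/3}+e_\gamma^{4/3}\big].
$$
Jensen's inequality and Cauchy–Schwarz give (b).

(c) By (1), $b_V(y)=\mathbb E\int_0^y\Delta\nu\,f_1\,dx$. Apply Cauchy–Schwarz. ∎

### S1.3 Lemma S1

Let $P_+,P_-\in\mathcal M_K$, and let $\lambda(l)\in[0,1]$ be measurable. The *pooled law* $\bar P\in\mathcal M_K$ has conditional distribution $\lambda P_+(\cdot\mid l)+(1-\lambda)P_-(\cdot\mid l)$. Bars denote its functionals. The *stratified* CDT is
$$
\vartheta^*(y)=\bar\pi^{-1}\,\mathbb E[\lambda H_+(y,L)+(1-\lambda)H_-(y,L)].
$$
For an estimand $\psi$ in (2) or Remark 2, let $\psi^*$ be its value computed from $\vartheta^*$ and $\bar F^{\rm tr}$. The following is the argument of Robins and Ritov (1997) in the form we need.

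**Lemma S1.** *If $\mathcal P$ contains $\bar P$ and all splices of $P_+$ and $P_-$, then $R_n(\psi;\mathcal P)\ge|\psi^*-\psi(\bar P)|/2$ for every $n$.*

*Proof.* Partition the covariate space into $J$ cells of equal probability. Draw independent uniform variables $s_1,\dots,s_J$. Let $P_s$ be the splice that uses $P_+$ at a point $l$ of cell $j$ exactly when $s_j\le\lambda(l)$.

Suppose $L_1,\dots,L_n$ lie in distinct cells. Then the conditional law of the sample, averaged over $s$, is the same as under $\bar P$. So $\mathbb E_sP_s^n$ is within $n^2/J$ of $\bar P^n$ in total variation.

Under $P_s$, each of $\pi$, $\mathbb EH(y,L)$ and $\Pr(A=1,Y_1\le y)$ is a sum of $J$ independent terms in $[0,1/J]$. Their means are $\bar\pi$, $\bar\pi\vartheta^*(y)$ and $\bar\pi\bar F^{\rm tr}(y)$. As $J\to\infty$, it follows that $\vartheta\to\vartheta^*$ and $F^{\rm tr}\to\bar F^{\rm tr}$ in probability at each $y$. The limits are continuous and strictly increasing, so $\psi(P_s)\to\psi^*$ in probability.

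We may assume $|T|\le1$. Twice the maximal risk of $T$ is then at least
$$
\mathbb E_{\bar P}|T-\psi(\bar P)|+\mathbb E_{\bar P}|T-\psi^*|-o(1)\ \ge\ |\psi^*-\psi(\bar P)|-o(1).
$$
Let $J\to\infty$. ∎

For laws $P_\pm=P[\gamma_\pm,\nu_\pm,\mu_\pm]$ we use the *balanced weight*
$$
\lambda=(1+m_+)/\Sigma,\qquad \Sigma=2+m_++m_- .
$$
Within the pooled law, stratum $\pm$ then contributes the subdensity $\mu_\pm/\Sigma$ for both $\gamma_\pm(Y_0)$ and $Y_1$ among controls. It contributes the subdensity $\nu_\pm\mu_\pm/\Sigma$ for $\gamma_\pm(Y_0)$ among the treated.

### S1.4 Theorems 1 and 2, and Corollary 1

*Proof.* **(I) Upper bounds.** An empirical distribution function has expected uniform error at most $Cn^{-1/2}$ (Dvoretzky, Kiefer and Wolfowitz, 1956). The same bound holds for an average of i.i.d. bounded, nonnegative, nondecreasing, right-continuous processes on $[0,1]$. Indeed, after scaling, each process is the conditional distribution function of an auxiliary variable, and Jensen's inequality applies.

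Both $D_n$ and $V_n$ are signed sums of a bounded number of such averages, because $\hat\nu(y,L)=\{\hat\nu(y,L)+By\}-By$. Also $\mathbb E|\hat\pi-\pi|\le n^{-1/2}$. For each of the three statistics, with bias $b$, we therefore have
$$
\mathbb E\sup|\hat\vartheta-\vartheta|\le C\big(n^{-1/2}+\sup|b|\big),\qquad \mathbb E|\hat\theta-\theta|\le C\Big(n^{-1/2}+\int|b|\Big).
$$
The slopes of $\vartheta$ and $F^{\rm tr}$ are bounded below, so the first bound also controls the error of the QTT.

By Lemma 1(a) and (c), the bias of $M_{n,w}$ is at most
$$
C\{\varepsilon_\nu\sqrt w+(\varepsilon_\gamma\varepsilon_\nu+\varepsilon_\gamma^2)/w\}.
$$
If $\varepsilon_\gamma^2<\varepsilon_\nu<\varepsilon_\gamma$, the choice $w=(\varepsilon_\gamma^2/\varepsilon_\nu)^{2/3}$ makes this at most $C(\varepsilon_\gamma\varepsilon_\nu)^{2/3}$. Lemma 1 directly gives the other entries of the table and the upper bounds of Theorem 2.

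**(II) The term $n^{-1/2}$.** We use Le Cam's two-point bound: if $\chi^2(P',P)\le1/n$, then any class containing both laws has $R_n\ge c|\psi(P')-\psi(P)|$ (Tsybakov, 2009, Section 2.4). We compare $P^\circ$ with a law in $\mathcal N(0,0)$ whose density differs uniformly by $O(t)$, where $t=cn^{-1/2}$.

For the ATT and QTT, change the density of $Y_1$ among the treated to $1+t(2x-1)$. Both estimands move by at least $ct$.

For the CDT, let $\zeta(\cdot,l)$ be the residual of $\hat\nu(x,l)\mathbb 1\{x\le y\}$ after projection on the span of $1$ and $\hat\nu(\cdot,l)$ in $L^2[0,1]$. By Assumption 1(c), the projection coefficients are bounded. So $\zeta$ is bounded, is uniformly Lipschitz on each side of $y$, and jumps by at least $1/B$ at $y$. Hence $\int\zeta^2\ge c$.

Passing to $P[\hat\gamma,\hat\nu,1+t\zeta]$ leaves $m$ and $\pi$ unchanged and increases $H(y,l)$ by $t\int\zeta^2/(1+m)$. Thus $\vartheta(y)$ moves by at least $ct$.

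**(III) Two strata.** For the QTT, set $y=(\vartheta^\circ)^{-1}(\tau)\in I$ in what follows. Fix $r>0$ with $[y-2r,y+2r]\subset I$. Fix a smooth $h:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Take parameters
$$
0<a_0\le w_0\le v_0\le1,\qquad 0\le d_0\le v_0. \tag{S3}
$$
Put $a=\kappa a_0$, $d=\kappa d_0$, $w=rw_0$ and $v=rv_0$, where $\kappa>0$ is a sufficiently small constant. Define
$$
u(x)=a\,h\Big(\frac{x-y}{w}\Big),\qquad k(x)=d\,h\Big(\frac{x-y}{2v}\Big),\qquad \phi_\pm=(\mathrm{id}\pm u)^{-1},
$$
$$
P_\pm=P[\phi_\pm\circ\hat\gamma,\ \hat\nu\mp\sigma k,\ 1\pm u'].
$$

For small $\kappa$ we have $|u'|\le1/2$, $a\le w/4$, $|k|\le1/(2B)$ and $|k'|\le1$. So $P_\pm\in\mathcal L_K$ once $K$ is large in terms of $B$. The maps $\phi_\pm$ preserve the window $[y-w,y+w]$ and fix every point outside it. On the window, $k=d$.

Pool with the balanced weight. In each stratum $X=\hat\gamma(Y_0)$ is uniform among controls. The control subdensities of $Y_1$ add to $\{(1+u')+(1-u')\}/\Sigma=2/\Sigma$. Hence $\bar\gamma=\hat\gamma$.

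Among the treated, stratum $\pm$ contributes the subdensity $o_\pm/\Sigma$ for $X$, where $o_\pm=\nu_\pm\circ\phi_\pm$. Since $k\circ\phi_+=k\circ\phi_-$,
$$
\bar\nu=\tfrac12(o_++o_-)=\tfrac12(\hat\nu\circ\phi_++\hat\nu\circ\phi_-).
$$
In particular $\bar P\in\mathcal L_K$.

We have $|\phi_\pm(x)-x|\le a$ and
$$
|\phi_+(x)+\phi_-(x)-2x|=|u(\phi_-(x))-u(\phi_+(x))|\le Ca^2/w.
$$
By Taylor's formula, $|\bar\nu-\hat\nu|\le Ca^2/w$ on the window, and $\bar\nu=\hat\nu$ outside it. For small $\kappa$, the following bounds therefore hold in $L^2[0,1]$ for every $l$:
$$
\|\gamma_\pm-\hat\gamma\|_2\le a_0\sqrt{w_0},\qquad \|\nu_\pm-\hat\nu\|_2\le d_0\sqrt{v_0},\qquad \|\bar\nu-\hat\nu\|_2\le a_0^2/\sqrt{w_0}\le1. \tag{S4}
$$
The first two bounds pass to every splice.

**(IV) Separation.** In stratum $\pm$, the event $\gamma_\pm(Y_0)\le x$ is the event $X\le x\pm u(x)$. Therefore
$$
\vartheta^*(x)-\bar\vartheta(x)=\frac1{\bar\pi}\,\mathbb E\Big[\frac1\Sigma\int_0^{u(x)}\{o_+(x+s)-o_-(x-s)\}\,ds\Big].
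$$
Let $x$ lie in the window and $0\le s\le u(x)$. Then $\phi_+(x+s)\le x\le\phi_-(x-s)$, and both points lie in the window. Assumption 1(c) gives
$$
-\sigma\{o_+(x+s)-o_-(x-s)\}\ \ge\ B^{-1}\{\phi_-(x-s)-\phi_+(x+s)\}+2d\ \ge\ 0 .
$$
If $|x-y|\le w/4$, then $u(x)=a$ and the last difference in braces equals $2(a-s)$.

So $\vartheta^*-\bar\vartheta$ has one sign on $[0,1]$, and its absolute value is at least $ca(a+d)$ when $|x-y|\le w/4$. It follows that
$$
|\theta^*-\bar\theta|\ge c\,w_0a_0(a_0+d_0),\qquad |\vartheta^*(y)-\bar\vartheta(y)|\ge c\,a_0(a_0+d_0). \tag{S5}
$$

For the QTT, note that $\bar H(x)=\int_0^x\bar\nu\big/(1+\int_0^1\bar\nu)$, and that $P^\circ$ obeys the same formula with $\hat\nu$. Since $\int|\bar\nu-\hat\nu|\le Ca^2$, we get $\sup|\bar\vartheta-\vartheta^\circ|\le Ca^2$.

For small $\kappa$, the quantile $\bar q=\bar\vartheta^{-1}(\tau)$ thus satisfies $|\bar q-y|\le Ca^2\le w/4$. Hence $|\vartheta^*(\bar q)-\tau|\ge ca(a+d)$. As $\vartheta^*$ is Lipschitz, the second bound in (S5) also holds for the QTT.

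**(V) Choice of parameters.** For Theorem 1 we may assume $\varepsilon_\gamma,\varepsilon_\nu>0$, since otherwise step (II) suffices. By (S4), the class $\mathcal N$ contains $\bar P$ and all splices if
$$
a_0\sqrt{w_0}\le\varepsilon_\gamma,\qquad d_0\sqrt{v_0}\le\varepsilon_\nu,\qquad a_0^2/\sqrt{w_0}\le\varepsilon_\nu. \tag{S6}
$$
Put $e=\min(\varepsilon_\gamma,\sqrt{\varepsilon_\nu})$. The following choices satisfy (S3) and (S6). In the last row this uses $e^2\le\varepsilon_\nu\le e$.

| Case | $a_0$ | $w_0$ | $v_0$ | $d_0$ | Separation is at least $c$ times |
|---|---|---|---|---|---|
| ATT | $e$ | $1$ | $1$ | $\varepsilon_\nu$ | $e^2+e\varepsilon_\nu$ |
| CDT, QTT; $\varepsilon_\gamma\le\varepsilon_\nu$ | $\varepsilon_\gamma^{2/3}$ | $\varepsilon_\gamma^{2/3}$ | $\varepsilon_\nu^{2/3}$ | $\varepsilon_\nu^{2/3}$ | $(\varepsilon_\gamma\varepsilon_\nu)^{2/3}$ |
| CDT, QTT; $\varepsilon_\gamma>\varepsilon_\nu$ | $(e\varepsilon_\nu)^{1/3}$ | $(e^2/\varepsilon_\nu)^{2/3}$ | $w_0$ | $0$ | $(e\varepsilon_\nu)^{2/3}$ |

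Now
$$
e^2+e\varepsilon_\nu\ge\min\{\varepsilon_\nu,\ \varepsilon_\gamma^2+\varepsilon_\gamma\varepsilon_\nu\},\qquad (e\varepsilon_\nu)^{2/3}=\min\{\varepsilon_\nu,\ (\varepsilon_\gamma\varepsilon_\nu)^{2/3}\}.
$$
Lemma S1 and step (II) prove Theorem 1, and Corollary 1 follows.

For Theorem 2 we may assume $\varepsilon_\gamma>0$. By (S4), $\bar P\in\mathcal N(0,1)\subset\mathcal G(\hat\gamma)$ always, so the third constraint in (S6) can be dropped. We make the following choices.

- For the ATT, take $a_0=\varepsilon_\gamma$, $d_0=\varepsilon_\nu$ and $w_0=v_0=1$.
- For the CDT and QTT with $\varepsilon_\gamma\le\varepsilon_\nu$, use the second row above.
- For the CDT and QTT with $\varepsilon_\gamma>\varepsilon_\nu$, take $a_0=w_0=v_0=\varepsilon_\gamma^{2/3}$ and $d_0=0$. The separation is at least $c\varepsilon_\gamma^{4/3}$.

Lemma S1 and step (II) again give the stated lower bounds. ∎

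### S1.5 Theorem 3, Corollary 2 and Remark 2

*Proof.* That (b) implies (a) is immediate.

**(I) (a) implies (c).** Take $P_\pm\in\mathcal B$. For a constant $\lambda\in(0,1)$, let $\bar H_\lambda$ be the function (1) of the pooled law.

Apply Lemma S1 with the weight $\lambda\mathbb 1_S(l)$, where $S$ is any measurable set. The pooled law lies in $\mathcal G(\bar\gamma)$ and the splices lie in $\mathcal B$. So (a) forces $\vartheta^*=\bar\vartheta$.

Either hypothesis in Remark 2 forces the same equality, because a distribution is determined by its quantiles, and also by its integrals of continuous increasing functions.

Since $S$ is arbitrary, for almost every $l$,
$$
\bar H_\lambda(z)=\lambda H_+(z)+(1-\lambda)H_-(z). \tag{S7}
$$
This holds first for all rational $(\lambda,z)$, and then for all $(\lambda,z)$ by continuity.

Fix such an $l$ and a component $J$ as in (c). The map $\phi=\gamma_+\circ\gamma_-^{-1}$ is an increasing bijection of $J$ with no fixed point in $J$. After relabeling, $\phi(x)>x$ on $J$.

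Take $x\in J$ and $x<z<\phi(x)$. Choose $\lambda\in(0,1)$ with
$$
\lambda\{F_{1+}(\phi(x))-F_{1+}(z)\}=(1-\lambda)\{F_{1-}(z)-F_{1-}(x)\}. \tag{S8}
$$
At $t=\gamma_-^{-1}(x)$ we have $F_{0+}(t)=F_{1+}(\phi(x))$ and $F_{0-}(t)=F_{1-}(x)$. So (S8) says that the pooled bridge sends $t$ to $z$. Hence
$$
\bar H_\lambda(z)=\lambda G_+(t)+(1-\lambda)G_-(t)=\lambda H_+(\phi(x))+(1-\lambda)H_-(x).
$$
Compare this with (S7) and divide by (S8). The result is
$$
\frac{\int_z^{\phi(x)}\nu_+\,dF_{1+}}{\int_z^{\phi(x)}dF_{1+}}=\frac{\int_x^z\nu_-\,dF_{1-}}{\int_x^zdF_{1-}} .
$$

Let $z\downarrow x$, and separately let $z\uparrow x'=\phi(x)$. Write $\delta(x,x')=\nu_-(x)-\nu_+(x')$. By Lebesgue's differentiation theorem, for almost every $x$ and almost every $x'$ in $J$ respectively,
$$
\int_x^{\phi(x)}\delta(x,x')\,dF_{1+}(x')=0,\qquad \int_{\phi^{-1}(x')}^{x'}\delta(x,x')\,dF_{1-}(x)=0.
$$

These are the integrals of $\delta$ along the two families of sections of
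$$
\Lambda=\{(x,x')\in J^2:x<x'<\phi(x)\}.
$$
We now use the familiar energy argument for harmonic functions of a reversible chain. By Fubini's theorem, with respect to $dF_{1-}(x)\,dF_{1+}(x')$,
$$
\iint_\Lambda\delta^2=\iint_\Lambda\nu_-(x)\,\delta-\iint_\Lambda\nu_+(x')\,\delta=0 .
$$
So $\nu_-(x)=\nu_+(x')$ almost everywhere on $\Lambda$.

On each open rectangle in $\Lambda$, both functions are then almost everywhere equal to one constant. Overlapping rectangles share that constant. Since $\Lambda$ is open and connected, and both of its projections equal $J$, (c) follows.

**(II) (c) implies (b).** Fix $y$ and $\hat\gamma$. Put $t_P(l)=\gamma_P^{-1}(y,l)$ and $\hat t(l)=\hat\gamma^{-1}(y,l)$. Let $t^{\rm lo}$ and $t^{\rm hi}$ be the essential infimum and supremum of the family $\{t_P:P\in\mathcal B\}$. They are the pointwise infimum and supremum over some countable subfamily $P_1,P_2,\dots$

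Fix $P\in\mathcal B$, and consider $l$ outside a null set with $t^{\rm lo}(l)<t^{\rm hi}(l)$. If two of the laws $P,P_1,P_2,\dots$ have different values of $t$ at $l$, then by (c) their odds equal a common constant near $y$. The values of $t$ are not all equal, so any two of these laws either differ from each other or both differ from a third.

One constant $\nu^*(l)$ therefore serves for all of them. It is the limit of local averages of $\nu_{P_1}(\cdot,l)$ at $y$, so it is measurable, bounded and independent of $P$.

If $t_P\ne t_{P_j}$, let $J$ be the component containing $y$ for this pair. The two inverse bridges agree at the endpoints of $J$. Thus $\gamma_P^{-1}(J)=\gamma_{P_j}^{-1}(J)$ is an interval containing $t_P$ and $t_{P_j}$, and under $P$ we have $g=\nu^*f_0$ almost everywhere on it. Taking the union over $j$ gives $g=\nu^*f_0$ almost everywhere on $[t^{\rm lo},t^{\rm hi}]$. Set $\nu^*=0$ where $t^{\rm lo}=t^{\rm hi}$.

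Let $\tilde t(l)$ be the point of $[t^{\rm lo},t^{\rm hi}]$ nearest to $\hat t(l)$. Under $P\in\mathcal B$, the bounded statistic
$$
A\mathbb 1\{Y_0\le\tilde t(L)\}+(1-A)\nu^*(L)\big(\mathbb 1\{Y_1\le y\}-\mathbb 1\{Y_0\le\tilde t(L)\}\big) \tag{S9}
$$
has mean
$$
\mathbb E\big[G(\tilde t)+\nu^*\{F_0(t_P)-F_0(\tilde t)\}\big]=\mathbb E\,G(t_P)=\pi\vartheta(y).
$$
If $\tilde t=\hat t$ almost surely, it also has mean $\pi\vartheta(y)$ on $\mathcal G(\hat\gamma)$. Its sample average divided by $\hat\pi$ then proves (b).

Otherwise, consider the statistic
$$
(1-A)\operatorname{sign}(\hat t-\tilde t)\big(\mathbb 1\{Y_0\le\hat t\}-\mathbb 1\{Y_1\le y\}\big).
$$
Its mean is zero on $\mathcal G(\hat\gamma)$ and at least $K^{-1}\mathbb E|\hat t-\tilde t|>0$ on $\mathcal B$. By Chebyshev's inequality, thresholding its sample average selects the correct model with uniform error probability $O(1/n)$. Average (S9) if $\mathcal B$ is selected, and average $A\mathbb 1\{Y_0\le\hat t(L)\}$ if not. Dividing by $\hat\pi$ gives risk $O(n^{-1/2})$.

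**(III) Corollary 2.** Apply (c) with $P_+$ equal to the given law. No component can exist, so $\gamma_-=\gamma_+$ for every $P_-\in\mathcal B$. ∎

### S1.6 Theorem 4

*Proof.* The maps $\gamma_\alpha$ are diffeomorphisms of the closed interval $[0,1]$, jointly smooth in the point and in $\alpha$. To see this at an endpoint, write $z=\beta^{-1}(x)$. Then $t=1/z$ is a smooth coordinate there, in which $z\mapsto bz+a$ becomes $t\mapsto t/(b+at)$. We describe these maps by their action on $z$.

**(I) A loop.** Take $s>0$ and $\rho=1+s$. Starting from the identity, successively translate by $2s$, dilate by $\rho^2$, translate by $-2s\rho^2$, and dilate by $\rho^{-2}$:
$$
z\ \mapsto\ z+2s\ \mapsto\ \rho^2(z+2s)\ \mapsto\ \rho^2z\ \mapsto\ z.
$$
Fix $s$ so small that this loop, traversed continuously, stays in $\mathcal A$. Performing half of each operation gives instead
$$
z\ \mapsto\ z+s\ \mapsto\ \rho(z+s)\ \mapsto\ \rho(z-s^2)\ \mapsto\ z-s^2. \tag{S10}
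$$

Divide each of the four legs into $N$ equal steps. Let $\phi_1,\dots,\phi_{4N}$ be the half-steps, as maps of $[0,1]$. On the four legs they act as
$$
z+s/N,\qquad \rho^{1/N}z,\qquad z-s\rho^2/N,\qquad \rho^{-1/N}z .
$$
Put $\gamma_0=\Phi_0=\mathrm{id}$, and define $\gamma_j=\phi_j\circ\phi_j\circ\gamma_{j-1}$ and $\Phi_j=\phi_j\circ\Phi_{j-1}$. Then $\gamma_{4N}=\mathrm{id}$, while $\Phi=\Phi_{4N}$ acts as $z\mapsto z-s^2$.

Let $\nu_j$ be the odds attached to $\gamma_j$ by Assumption 2, so that $\nu_{4N}=\nu_0$. All the affine maps involved lie in a compact set. Hence the diffeomorphisms, their inverses, and the functions $N(\phi_j-\mathrm{id})$ are bounded in $C^2[0,1]$, uniformly in $j$ and $N$.

**(II) One step has a discrepancy of order $1/N$.** The iterates of $\Phi$ send every point of $[0,1)$ towards 0. A continuous function invariant under $\Phi$ is therefore constant. By Assumption 2(b), with positive probability $\nu_0(\Phi(x),L)\ne\nu_0(x,L)$ on a nonempty open set of $x$.

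Choosing from a countable family of bump functions, we find a smooth $\chi$ with compact support in $(0,1)\setminus\{\beta(-s),\beta(s^2)\}$ such that
$$
c_0=\mathbb E\Big|\int\chi\,(\nu_0\circ\Phi-\nu_0)\,dx\Big|>0 .
$$
Neither $\chi$ nor $c_0$ depends on $N$.

Write $\nu_0\circ\Phi-\nu_0=\sum_j(\nu_j\circ\Phi_j-\nu_{j-1}\circ\Phi_{j-1})$ and change variables in each term. For some $j$,
$$
\mathbb E\Big|\int\chi_j\,(\nu_j\circ\phi_j-\nu_{j-1})\,dx\Big|\ge\frac{c_0}{4N},\qquad \chi_j=(\chi/\Phi_{j-1}')\circ\Phi_{j-1}^{-1}. \tag{S11}
$$
Fix this $j$ and write $\phi=\phi_j$.

On the $z$ scale, the support of $\chi_j$ lies in a fixed compact set. By (S10) and the choice of $\chi$, it stays a fixed distance from $z=0$ during the two dilation legs. Hence $|\phi(x)-x|\ge c/N$ on this support. The function
$$
\omega=\frac{\chi_j}{N(\phi-\mathrm{id})},
$$
extended by zero, is therefore bounded in $C^1$, uniformly in $j$ and $N$.

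Define the linear functional
$$
\Gamma_l(\mu)=\int\{\phi(x)-x\}\{\nu_j(\phi(x),l)-\nu_{j-1}(x,l)\}\,\mu(x)\,dx .
$$
By (S11), $\mathbb E|\Gamma_L(\omega)|\ge c_0/(4N^2)$.

Write $\omega=(\omega+C_1)-C_1$ with $C_1=1+\sup|\omega|$. Normalizing one of these two positive functions gives a probability density $\mu$ with
$$
\mathbb E|\Gamma_L(\mu)|\ge c/N^2 .
$$
This density is bounded in $C^1$ and bounded away from zero, uniformly in $N$. Let $S$ be whichever of $\{l:\Gamma_l(\mu)>0\}$ and $\{l:\Gamma_l(\mu)<0\}$ carries at least half of this expectation.

**(III) Two strata that are time reversals of each other.** Put $\hat\gamma=\phi\circ\gamma_{j-1}$. This map lies on the loop, so $\hat\gamma=\gamma_\alpha$ for some $\alpha\in\mathcal A$. Moreover $\gamma_j=\phi\circ\hat\gamma$ and $\gamma_{j-1}=\phi^{-1}\circ\hat\gamma$.

Let $\mu_\phi$ be the density of the image of $\mu$ under $\phi$. For $l\in S$, take
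$$
P_+=P[\gamma_j,\nu_j,\mu_\phi],\qquad P_-=P[\gamma_{j-1},\nu_{j-1},\mu].
$$
For $l\notin S$, let both conditional laws be that of $P[\hat\gamma,\nu_\alpha,1]$.

For a $K$ that does not depend on $N$, every splice lies in $\mathcal L_K$. Every splice also has $\xi_P=\hat\xi$ and $\|\gamma-\hat\gamma\|_\infty\le C_2/N$, for a constant $C_2$.

Pool with the balanced weight and consider $l\in S$. Among controls, $X=\hat\gamma(Y_0)$ and $Y_1$ have marginal densities $(\mu,\mu_\phi)$ in stratum $+$ and $(\mu_\phi,\mu)$ in stratum $-$. The two strata contribute equal masses of controls. So the pooled margins of $X$ and $Y_1$ agree, and $\bar P\in\mathcal G(\hat\gamma)$.

The pooled analysis imputes $X$ as the untreated outcome of a treated unit. The stratified analysis imputes $\phi(X)$ in stratum $+$ and $\phi^{-1}(X)$ in stratum $-$. Therefore
$$
\begin{aligned}
\bar\pi(\bar\theta-\theta^*)&=\mathbb E\Big[\frac{\mathbb 1_S(L)}{\Sigma}\Big\{\int(\phi(x)-x)\,\nu_j(\phi(x))\,\mu(x)\,dx+\int(x-\phi(x))\,\nu_{j-1}(x)\,\mu(x)\,dx\Big\}\Big]\\
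&=\mathbb E\big[\mathbb 1_S(L)\,\Gamma_L(\mu)/\Sigma\big].
\end{aligned}
$$
The integrand has one sign, and $\Sigma\le2+2B$. Hence $|\bar\theta-\theta^*|\ge c/N^2$. Take $N=\lceil C_2/\varepsilon\rceil$ and apply Lemma S1. ∎
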